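\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ndp}{n_{\mathrm{dp}}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathcal{L}}

\title{\bf A Short Proof of Convergence for Privatized Data
with Unknown Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Awan, Barrientos and
Ju that sampling distributions under bounded and unbounded differential
privacy (DP) agree asymptotically when the noise on the sample size is not too
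large. The theorem has a plug-in part and a conditional part, and each is
stated in two metrics, with and without a prior. We derive all eight
statements from one finite-sample inequality for one statistic. The argument
uses no Slutsky-type theorem and no truncation of the sample size. It also
applies when the privatized sample size is not an integer.
\end{abstract}

\section{Introduction}

Differential privacy \citep{dwork2006} limits how much the law of a released
statistic can change between neighboring datasets. In \emph{bounded DP} a
neighbor is obtained by replacing a record, and in \emph{unbounded DP} by
inserting or deleting one \citep{kifer2011}. The second choice makes the
sample size $n$ confidential, so an analyst sees only a private summary $s$
and a noisy count $\ndp$. The main theorem of
\citet[Theorem~3.1]{awan2024} gives conditions under which $\ndp$ may be
treated as the true sample size in large samples, both in Kolmogorov--Smirnov
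(KS) distance and in total variation (TV).

Theirs is the only proof of the full theorem that we know. It first treats
deterministic sequences of sample sizes by a Slutsky argument (their
Lemma~A.9), which in TV rests on a theorem of \citet{parthasarathy1985}. Then,
once for each part of the theorem, it confines the random size to a window,
bounds the error uniformly over that window, and estimates the remaining tail.

The other close work concerns randomly indexed sequences
\citep{gnedenko1996}. \citet{korolev2014} describe a random sample size by a
random scale and shift, and prove a transfer theorem using characteristic
functions and truncation. That theorem and Slutsky's, combined with
P\'olya's, yield the KS statements at a fixed parameter, but not the TV
statements. \citet{dobler2012} bounds the Kolmogorov distance for
one-dimensional random sums by conditioning on the index and using scale
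invariance. We borrow the scale-and-shift description and the conditioning
bound, forms of which also occur in the proof of \citet{awan2024}. Our
contribution is to arrange them so that the other steps become unnecessary:

\begin{itemize}
\setlength\itemsep{0em}
\item We treat both parts of the theorem as one statement about $s$
standardized with $\ndp$. The parts differ only in the law given to the pair
$(n,\ndp)$.
\item We bound the error, for every value of that pair, by a term that depends
only on $n$ plus a term that involves only the limit law and a scale and
shift. Bounded convergence then replaces the deterministic sequences, the
windows and the tail estimates.
\item We run the same argument in KS and TV. The two metrics are distinguished
only in one elementary lemma, which we prove in full.
\end{itemize}

\noindent{\bf Organization:} Section~\ref{s:prelim} fixes the notation and the
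model. Section~\ref{s:main} states the theorem and the inequality behind it,
and Section~\ref{s:discussion} discusses the hypotheses. All proofs are in
Appendix~\ref{s:proofs}.

\section{Preliminaries and problem setup}\label{s:prelim}

\subsection{Asymptotics}

For laws $P,Q$ on a Euclidean space, put $D(P,Q)=\sup_R|P(R)-Q(R)|$, where $R$
runs over a class of \emph{test sets}. The rectangles (products of intervals)
give $D=\KS$, and the Borel sets give $D=\TV$. The notation
$P_j\overset{D}{\sim}Q_j$ means $D(P_j,Q_j)\to0$. We write $\Law(Y)$ for the
law of $Y$, and $hP$ for the image of $P$ under a map $h$.

Both metrics are invariant and convex:
\begin{align}
D(hP,hQ)&=D(P,Q)
 &&\text{if } h(z)=\alpha z+\beta \text{ with scalar } \alpha>0,
 \label{eq:inv}\\
D(\EE P_U,\EE Q_U)&\le \EE\,D(P_U,Q_U)
 &&\text{for mixtures over a random index } U.
 \label{eq:conv}
\end{align}
The first holds because $h$ permutes the test sets, and the second because
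$|\EE W|\le\EE|W|$ for $W=P_U(R)-Q_U(R)$. The integrand in \eqref{eq:conv} is
measurable, since countably many test sets suffice: rectangles with rational
vertices for KS, and their finite unions for TV.

\subsection{Problem setup}

We use the model of \citet{awan2024}. A confidential dataset of size
$n\in\ZZ^+$ is drawn with parameter $\theta\in\Theta\subset\RR^p$, and the
released values are $s\in\RR^d$ and $\ndp\in\RR$. With the dataset integrated
out,
\[
p(\theta,n,\ndp,s)=p(\theta)\,p(n)\,p(\ndp\mid n)\,p(s\mid\theta,n).
\]
The prior $p(n)$ may be improper, provided that $p(n\mid\ndp)$ is proper
whenever we condition on $\ndp$. We need only two features of this model. The
pair $(n,\ndp)$ is independent of $\theta$, and given $(\theta,n,\ndp)$ the
summary $s$ has law
\[
P_n=p(s\mid\theta,n).
\]

\noindent{\bf Problem of Interest:} We compare the distributions that arise
from $n$ with those that arise from $\ndp$. In each comparison one of the two
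sizes is conditioned to equal an integer $n_0$, and $n_0\to\infty$.

\section{Asymptotic results as sample size increases}\label{s:main}

\subsection{Convergence of sampling and joint distributions}

Given $a\in\RR$, $b\in(0,1]$ and a measurable $g:\Theta\to\RR^d$, define the
standardization at size $m>0$ by
\[
T_m(s)=m^b\bigl(m^{-a}s-g(\theta)\bigr).
\]
The assumptions are those of \citet{awan2024}, with the same labels.

\begin{itemize}
\setlength\itemsep{0em}
\item A1: For each $\theta$, the laws $T_kP_k$ converge weakly, as
$k\to\infty$, to the law $\mu$ of a continuous random vector $X$ with mean
zero. This limit may depend on $\theta$.
\item A1$'$: The convergence in A1 holds in TV.
\item A2: For some sequence $a_{n_0}$, which is $o(n_0)$ when $a=0$ and
$o(n_0^{1-b})$ when $a\ne0$, one of the following holds:
(a) $\ndp$ is integer-valued, and $\ndp-n_0=O_p(a_{n_0})$ given $n=n_0$;
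(b) $n-n_0=O_p(a_{n_0})$ given $\ndp=n_0$.
\end{itemize}

Here ``continuous'' means that $X$ has a Lebesgue density, although for the KS
statements we use only that its cdf is continuous (see
Remark~\ref{rem:density}). When $\ndp\le0$, the statistic $T_{\ndp}(s)$ may be
assigned any value.

\begin{thm}[\citealp{awan2024}, Theorem 3.1]\label{thm:main}
Assume A1 and let $D=\KS$, or assume A1$'$ and let $D=\TV$. Let
$n_0\to\infty$.
\begin{enumerate}
\item If A2(a) holds, then
$p(T_n(s)\mid\theta,n=n_0)\overset{D}{\sim}p(T_{\ndp}(s)\mid\theta,n=n_0)$
for each $\theta$. For a proper prior $p(\theta)$, also
$p(\theta,T_n(s)\mid n=n_0)\overset{D}{\sim}p(\theta,T_{\ndp}(s)\mid n=n_0)$.
\item If A2(b) holds, then
$p(s\mid\theta,n=n_0)\overset{D}{\sim}p(s\mid\theta,\ndp=n_0)$
for each $\theta$. For a proper prior $p(\theta)$, also
$p(\theta,s\mid n=n_0)\overset{D}{\sim}p(\theta,s\mid\ndp=n_0)$.
\end{enumerate}
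\end{thm}

Part 1 is explicitly about $T_{\ndp}(s)$. Part 2 is about the same statistic:
given $\theta$ and $\ndp=n_0$, the map $T_{\ndp}$ is a fixed change of scale
and origin, which by \eqref{eq:inv} leaves $D$ unchanged.

\subsection{A finite-sample bound}

Fix $\theta$ and define
\[
e_k=D(T_kP_k,\mu),\qquad
\omega(\alpha,\beta)=D\bigl(\Law(\alpha X+\beta),\mu\bigr).
\]
Thus $e_k$ is the error of the limit law at a known sample size $k$, and
$\omega$ measures how far the limit law moves when it is scaled and shifted.

\begin{prop}\label{prop:bound}
Let $(n,\ndp)$ have any law on $\ZZ^+\times(0,\infty)$, and let $s$ have law
$P_n$ given this pair. Then, with $r=n/\ndp$,
\begin{equation}\label{eq:bound}
D\bigl(\Law(T_{\ndp}(s)),\mu\bigr)\le
\EE\Bigl[e_n+\omega\bigl(r^{a-b},\ \ndp^b(r^a-1)g(\theta)\bigr)\Bigr].
\end{equation}
\end{prop}

The two rates in A2 can be read off from \eqref{eq:bound}. The scale $r^{a-b}$
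is near $1$ once $n-\ndp=o(n)$. The shift is absent when $a=0$, and otherwise
is small once $n-\ndp=o(n^{1-b})$.

\begin{example}
Consider the two mechanisms in Example~3.2 of \citet{awan2024}, both with
$b=1/2$. For a sum with Laplace noise, $a=1$, so the scale is $\sqrt{n/\ndp}$
and the shift is $(n-\ndp)g(\theta)/\sqrt{\ndp}$. For the $K$-norm gradient
estimate of the mean, $a=0$, so the scale is $\sqrt{\ndp/n}$ and there is no
shift. This is why the second mechanism tolerates much more noise in $\ndp$.
\end{example}

\begin{remark}\label{rem:density}
The original TV proof also uses a density for $X$, through Lemma~A.3 of
\citet{awan2024}, and a continuous cdf would not be enough. Let $X$ be uniform
on the unit circle in $\RR^2$, and take $s=n^{-1/2}X$, $a=0$, $b=1/2$, $g=0$
and $\ndp=n-1$. Then $e_k=0$ for all $k$, and both forms of A2 hold. Yet in
each part of the theorem the two laws at a fixed $\theta$ live on different
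circles, so their TV distance is $1$.
\end{remark}

\section{Discussion}\label{s:discussion}

Our proof never uses that $X$ has mean zero, that $b\le1$, or that $\ndp$ is
an integer. In particular, part 1 of Theorem~\ref{thm:main} remains true when
the count is privatized with continuous Laplace or Gaussian noise at the rate
in A2.

Beyond Proposition~\ref{prop:bound}, the proof needs only that $e_k\to0$ and
that $\omega$ is continuous at $(1,0)$. In KS both facts come from P\'olya's
theorem, which no proof can avoid establishing. Indeed, take $a=b=1/2$, $g=0$
and $\ndp=n-1$, so that every $T_m$ is the identity. If $\nu_j\to\mu$ weakly,
with $\mu$ as in A1, set $P_{2j}=\nu_j$ and $P_{2j-1}=\mu$. Part 2 of the
theorem then says precisely that $\KS(\nu_j,\mu)\to0$.

\begin{thebibliography}{99}
\setlength\itemsep{0em}

\bibitem[Awan et~al.(2024)]{awan2024}
Awan, J., Barrientos, A.~F., and Ju, N. (2024).
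Statistical inference for privatized data with unknown sample size.
arXiv:2406.06231. Numbering follows the revised version, in which Theorem~3.1
has two parts.

\bibitem[D\"obler(2012)]{dobler2012}
D\"obler, C. (2012).
On rates of convergence and Berry--Esseen bounds for random sums of centered
random variables with finite third moments. arXiv:1212.5401.

\bibitem[Dwork et~al.(2006)]{dwork2006}
Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006).
Calibrating noise to sensitivity in private data analysis.
In \emph{Theory of Cryptography Conference}, 265--284.

\bibitem[Folland(1999)]{folland1999}
Folland, G.~B. (1999).
\emph{Real Analysis: Modern Techniques and Their Applications}, 2nd edition.
Wiley.

\bibitem[Gnedenko and Korolev(1996)]{gnedenko1996}
Gnedenko, B.~V. and Korolev, V.~Yu. (1996).
\emph{Random Summation: Limit Theorems and Applications}. CRC Press.

\bibitem[Kifer and Machanavajjhala(2011)]{kifer2011}
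Kifer, D. and Machanavajjhala, A. (2011).
No free lunch in data privacy.
In \emph{Proceedings of ACM SIGMOD}, 193--204.

\bibitem[Korolev and Zeifman(2014)]{korolev2014}
Korolev, V.~Yu. and Zeifman, A.~I. (2014).
On convergence of the distributions of statistics with random sample sizes to
normal variance-mean mixtures. arXiv:1410.1518.

\bibitem[Parthasarathy and Steerneman(1985)]{parthasarathy1985}
Parthasarathy, K.~R. and Steerneman, T. (1985).
A tool in establishing total variation convergence.
\emph{Proceedings of the American Mathematical Society}, 95(4):626--630.
Corrigendum, 99(3):600, 1987.

\bibitem[P\'olya(1920)]{polya1920}
P\'olya, G. (1920).
\"Uber den zentralen Grenzwertsatz der Wahrscheinlichkeitsrechnung und das
Momentenproblem. \emph{Mathematische Zeitschrift}, 8:171--181.

\bibitem[Ranga Rao(1962)]{rao1962}
Ranga Rao, R. (1962).
Relations between weak and uniform convergence of measures with applications.
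\emph{Annals of Mathematical Statistics}, 33(2):659--680.

\end{thebibliography}

\appendix

\section{Proofs and technical lemmas}\label{s:proofs}

We take three textbook facts as known. Weak convergence $\nu_j\to\mu$ gives
$\nu_j(C)\to\mu(C)$ whenever $\mu(\partial C)=0$. Continuous functions of
compact support are dense in $L^1(\RR^d)$. Uniformly bounded random variables
that tend to $0$ in probability also tend to $0$ in mean (bounded
convergence).

\subsection{A continuity lemma}

The following lemma is classical, as are the arguments for it. Part 1 is the
multivariate form of the theorem of \citet{polya1920}; see also
\citet{rao1962}. The TV case of part 2 follows the usual proof that
translation is continuous in $L^1$ \citep[Chapter~8]{folland1999}.

\begin{lem}\label{lem:cont}
Let $\mu=\Law(X)$ have a continuous cdf on $\RR^d$.
\begin{enumerate}
\setlength\itemsep{0em}
\item If $\nu_j\to\mu$ weakly, then $\KS(\nu_j,\mu)\to0$.
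\item For $D=\KS$, we have $\omega(\alpha,\beta)\to0$ as
$(\alpha,\beta)\to(1,0)$. The same holds for $D=\TV$ if $\mu$ has a density.
\end{enumerate}
\end{lem}

\begin{proof}
1. The marginals of $\mu$ have no atoms, so we can cut each axis into $q$
intervals of marginal mass $1/q$. The resulting $q^d$ cells $C$ have
$\mu$-null boundaries, so $\eta_j=\sum_C|\nu_j(C)-\mu(C)|\to0$. For a
rectangle $R$, let $R^-$ be the union of the cells it contains and $R^+$ the
union of the cells it meets. On each axis, at most two of the intervals meet
the corresponding side of $R$ without lying inside it, so
$\mu(R^+\setminus R^-)\le 2d/q$. Both $\nu_j(R)$ and $\mu(R)$ lie between
$\mu(R^-)-\eta_j$ and $\mu(R^+)+\eta_j$. Hence
$\KS(\nu_j,\mu)\le2\eta_j+2d/q$. Let $j\to\infty$ and then $q\to\infty$.

2. Since $\alpha X+\beta\to X$ pointwise, the KS case follows from part 1. If
$X$ has density $f$, then $\alpha X+\beta$ has density $Vf$, where
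$Vf(z)=\alpha^{-d}f((z-\beta)/\alpha)$ defines a linear isometry of $L^1$. For
any continuous $\phi$ of compact support,
\[
2\,\omega(\alpha,\beta)=\|Vf-f\|_1\le2\|f-\phi\|_1+\|V\phi-\phi\|_1 .
\]
The last term tends to $0$, because $V\phi\to\phi$ uniformly with supports in
a fixed ball. The choice of $\phi$ makes $\|f-\phi\|_1$ arbitrarily small.
\end{proof}

\subsection{Main technical results}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Fix the value of $(n,\ndp)$. Substituting $s=n^a(g(\theta)+n^{-b}z)$ into
$T_{\ndp}(s)$ shows that $T_{\ndp}=h\circ T_n$, where
\[
h(z)=r^{a-b}z+\ndp^b(r^a-1)g(\theta).
\]
By the triangle inequality and \eqref{eq:inv},
\[
D(T_{\ndp}P_n,\mu)\le D(hT_nP_n,h\mu)+D(h\mu,\mu)=e_n+D(h\mu,\mu).
\]
Now average over $(n,\ndp)$ using \eqref{eq:conv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\theta$. We have $e_k\to0$, by Lemma~\ref{lem:cont} for KS and by
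assumption for TV.

Condition on $n=n_0$ for part 1, and on $\ndp=n_0$ for part 2. In either case
one of the two sizes equals $n_0$ and $n-\ndp=O_p(a_{n_0})=o_p(n_0)$, so both
sizes are $n_0(1+o_p(1))$. We may therefore replace $\ndp$ by
$\max\{\ndp,1\}$, which changes it only on an event of vanishing probability.

Now $n\to\infty$ in probability and $r-1=O_p(a_{n_0}/n_0)=o_p(1)$, so the
scale $r^{a-b}$ tends to $1$ in probability. The shift
$\ndp^b(r^a-1)g(\theta)$ is zero if $a=0$. If $a\neq0$, it is
$O_p(n_0^{b-1}a_{n_0})=o_p(1)$, because $r\mapsto r^a$ is Lipschitz near $1$.
By Lemma~\ref{lem:cont}, the integrand in \eqref{eq:bound} tends to $0$ in
probability. It is at most $2$, so its mean tends to $0$, and
\[
\Delta_{n_0}(\theta):=D\bigl(\Law(T_{\ndp}(s)),\,T_{n_0}P_{n_0}\bigr)
\le D\bigl(\Law(T_{\ndp}(s)),\mu\bigr)+e_{n_0}\longrightarrow0 .
\]
Given $n=n_0$, this is the first claim of part 1. Given $\ndp=n_0$,
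\eqref{eq:inv} shows that $\Delta_{n_0}(\theta)=D(\Law(s),P_{n_0})$, and we
have the first claim of part 2.

Finally, let $p(\theta)$ be proper. In each part, both joint laws have
$\theta$-marginal $p(\theta)$, since $\theta$ is independent of $(n,\ndp)$.
The section of a test set at a fixed $\theta$ is again a test set, so by
\eqref{eq:conv} the distance between the joint laws is at most
$\int\Delta_{n_0}(\theta)\,p(d\theta)$. As $\Delta_{n_0}\le1$, this tends to
$0$ by bounded convergence.
\end{proof}

\end{document}
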